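# Learning Self-Selection Policies without Knowing the Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Cheng, and Conitzer showed that two optional tests suffice to separate a good type of agent from a bad one, however similar their outcome distributions are. Their policy must be tuned to those distributions, and estimating them from samples brings back the statistical cost that self-selection avoids. We show that the policy can instead be learned from self-selection itself.

In our model, $T$ agents arrive in adversarial order. A test returns one of $k$ scores, together with continuous noise. Each agent knows his own score distribution and his own value for acceptance, which lies in $[1,V]$. The principal knows neither, and learns whether an agent is good only if she accepts him. Suppose some two-test policy and fee classify all agents with a given utility margin $\gamma$. Then our polynomial-time algorithm makes $O(k^4\log^2(2V/\gamma)\,T^{2/3})$ mistakes in expectation, and nobody takes more than two tests. The number of agent types is unrestricted. By comparison, mandatory testing can require $\Omega(\gamma^{-2})$ tests per agent even when all distributions are known.

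For principals who use two-test policies, the exponent $2/3$ is optimal among bounds polylogarithmic in $1/\gamma$. We also give versions for populations with outliers, for longer policies when agents share a common value, and for externally fixed costs.

## 1 Introduction

A test with a fee screens people twice: once through its result, and once through their decision to take it. A candidate who expects to need several attempts at a certification exam may decide that the certificate is not worth the expense. A stronger candidate, facing the same rules, signs up.

Zhang, Cheng, and Conitzer (2021) showed how powerful the second kind of screening can be. Suppose good and bad agents have different outcome distributions, and each agent knows his own. The principal accepts anyone whose first outcome is favorable, and anyone who takes two tests. With the right fee, all good agents participate and no bad agent does. If the distributions are at distance $\gamma$, mandatory testing may need $\Omega(\gamma^{-2})$ tests and still makes errors.

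The difficulty is in finding the favorable outcomes and the right fee. The fee must be correct to within roughly $\gamma$. Estimating the distributions that accurately takes about $\gamma^{-2}$ samples, and says nothing about how much agents value acceptance. This raises a first question:

*Does the advantage of self-selection survive when the principal has to learn her policy?*

With two types and binary scores, she could search over the fee. A real population may contain as many types as applicants. It may also change over time, and the people whom a policy turns away leave no data. Trying a grid of policies takes time exponential in the number of scores. So we also ask:

*Can she learn efficiently in an arbitrary population, using only the labels of the agents she accepts?*

**Our results.** We answer both questions affirmatively whenever the population can be separated by some two-test policy. Agents may be chosen by an adaptive adversary, each with his own distribution over $k$ scores and his own value in $[1,V]$. As in the continuous model of Zhang, Cheng, and Conitzer, scores come with continuous noise. Suppose some two-test policy and fee classify every agent with utility margin $\gamma$. Given $\gamma$, our algorithm makes

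$$O\big(k^4\log^2(2V/\gamma)\,T^{2/3}\big)$$

expected mistakes on $T$ agents, using at most two tests per agent (Theorem 2). The dependence on $1/\gamma$ thus drops from polynomial to polylogarithmic, with learning included. Each agent whom the benchmark fails to classify with this margin adds $\mathrm{poly}(k,\log(2V/\gamma))$ mistakes. The algorithm's updates never use a test outcome.

Two lower bounds, for principals who use two-test policies, explain the form of this guarantee. The exponent $2/3$ cannot be lowered while the dependence on $1/\gamma$ stays polylogarithmic (Proposition 1). Also, the number of outliers cannot enter such a bound with coefficient one (Proposition 2).

When agents share a common unknown value, we can compete with every policy that needs at most $n$ tests, at a cost polynomial in $k$ for fixed $n$ (Theorem 3). If in addition there are at most $m$ types, with good ones at distance at least $\gamma$ from bad ones, no separability assumption is needed. The principal then learns with $m$ tests per agent (Theorem 4). We also learn a family of policies for the case where she cannot charge fees (Theorem 5).

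All these upper bounds follow from one theorem about learning a halfspace without ever seeing the examples (Theorem 1). Its proof has two steps. First, randomizing the fee over many scales turns one participation decision into an unbiased measurement of the *logarithm* of the amount by which the agent's incentive constraint is violated. Second, although this loss is not convex, its measurements yield a small set of valid linear constraints, at least one of which always removes a substantial part of the search space.

**Related work.** The closest work is that of Zhang, Cheng, and Conitzer (2021). We use their model, their characterization of best responses, and their ideas of accepting after either one or two tests and of randomizing through noise. They assume two known distributions, and list unknown costs among their open directions. Bates et al. (2022) also use participation decisions for statistical inference. Horowitz et al. (2024) train classifiers on observed features while anticipating who will apply.

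In strategic classification (Hardt et al. 2016), online learners usually observe each agent's features, possibly after manipulation (Dong et al. 2018; Chen, Liu, and Podimata 2020; Ahmadi et al. 2021). Shao, Blum, and Montasser (2023) consider a learner who sees no features, and show that the complexity can then be linear in the size of the hypothesis class. A discretization of our policies has size $(2V/\gamma)^{\Theta(k)}$. A general bandit algorithm (Auer et al. 2002) would likewise pay the square root of this size. Our bounds are polynomial in its logarithm.

Our feedback combines posted prices (Kleinberg and Leighton 2003) with one-sided labels (Helmbold, Littlestone, and Long 2000). In the related problem of learning general contracts with many unknown types, the sample complexity is exponential in the number of outcomes (Zhu et al. 2023). Bei, Chen, and Zhang (2015) solve linear programs with hidden constraints. Their oracle identifies a violated constraint, and their bounds depend on the number of constraints.

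The closest technique is that of Lee and Valiant (2016), who minimize star-convex functions by running the ellipsoid method on a smoothed logarithm of the objective. We borrow this outline. Their algorithm receives accurate values of a fixed, possibly stochastic, objective, and may sample far outside its current search region. Here the agents are adversarial, no values are observed, and every query must be a policy that can be posted. We also draw on one-point gradient estimates (Flaxman, Kalai, and McMahan 2005). Our use of query points that are less dispersed than the comparison points is inspired by the kernel method of Bubeck, Eldan, and Lee (2016).

## 2 Preliminaries

**Agents, tests, and outcomes.** An agent has a distribution $D$ over scores $[k]$, a value $v>0$ for acceptance, and a label $y$, which is $+1$ if he is good and $-1$ if he is bad. He knows $D$ and $v$. Each test returns an independent *outcome* $(o,u)$, where $o\sim D$ and the noise $u$ is independent and uniform on $[0,1]$.

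**Policies and offers.** A *policy* $\mathcal P$ is a measurable collection of finite multisets of outcomes. It accepts an agent whose outcomes contain one of them. We write $\tau(\mathcal P,D)$ for the expected number of tests until this happens. An *offer* $(\mathcal P,c)$ also specifies the cost $c$ of a test.

Two *trivial offers* are always available: $\mathcal P=\{\emptyset\}$ accepts everyone, and $\mathcal P=\emptyset$ rejects everyone. An *$n$-test offer* is one that is trivial or accepts every multiset of $n$ outcomes.

**How agents respond.** An agent maximizes the expected value he receives minus the cost of his tests, and breaks ties by leaving. We use the following result, rescaled to allow $v\ne1$.

**Fact 1** (Zhang, Cheng, and Conitzer 2021, Lemma 2). *If $c\,\tau(\mathcal P,D)<v$, the agent takes tests until he is accepted. Otherwise he leaves without taking a test.*

**The learning problem.** There are $T$ rounds, and the principal knows $T$. In each round, an adversary who sees the entire past chooses a new agent. The principal then posts an offer, possibly using fresh randomness, and the agent sees it and responds. If he is accepted, the principal learns his label and his outcomes. Otherwise she learns only that he was not accepted. There is no other communication. A *mistake* is accepting a bad agent or failing to accept a good one.

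All constants hidden in asymptotic notation are absolute. Running times count operations on real numbers.

## 3 The Principal's Strategy: Learning from Self-Selection

We first isolate the structure that makes learning possible. Let $d\ge2$ and $K=[0,1]^d$. Write $w\in K$ as $(f,z)$, where $f\in[0,1]^{d-1}$. Informally, $f$ says which outcomes are rewarded, and the *level* $z$ says how lenient the offer is.

**Definition 1** (Linear Family). A family of offers $\{\pi(w)\}_{w\in K}$ is *linear* if every possible agent has an affine function $\rho:[0,1]^{d-1}\to[0,1]$ such that he is accepted under $\pi(f,z)$ exactly when

$$\ell(f,z):=z-\rho(f)>0.$$

We say that $w$ *$\epsilon$-fits* the agent if $y\,\ell(w)\ge\epsilon$.

We let $\pi(f,z)$ accept everyone for $z>1$ and reject everyone for $z<0$. The acceptance criterion then holds for all real $z$. The principal never observes $\rho$.

**Theorem 1.** *Fix a linear family and $\epsilon\in(0,1]$, and let $L=\ln(12/\epsilon)$. Let $\mathrm{OPT}$ be the minimum, over $w\in K$, of the number of arriving agents whom $w$ does not $\epsilon$-fit. There is an algorithm whose expected number of mistakes is*

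$$O\big(d^4L^2\,T^{2/3}+d^5L^3\,\mathbb E[\mathrm{OPT}]\big).$$

*It posts only offers from the family and trivial offers. It uses only whether each agent was accepted and, if so, his label. It chooses each offer in time $\mathrm{poly}(d,L)$.*

The rest of this section describes the algorithm. All proofs are in the appendix.

### 3.1 Random Levels Measure a Logarithmic Loss

The number of mistakes can be constant over almost all of $K$, so it gives no direction in which to move. A hinge loss gives a direction, but charges some mistakes only about $\epsilon$, which is too little to detect. We use a loss in between. For a given agent, define

$$h(w)=\frac\epsilon2-y\,\ell(w),\qquad F(w)=\ln\max\Big\{1,\frac{6h(w)}{\epsilon}\Big\}.$$

**Lemma 1.** *The function $F$ is Lipschitz, and $0\le F\le L$ on $K$. If $y\,\ell(w)\le0$, then $F(w)\ge1$. If $y\,\ell(w')\ge\epsilon/2$, then for almost every $w\in K$,*

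$$\langle\nabla F(w),w-w'\rangle\ge F(w)/L.$$

The last property is known as weak quasi-convexity (Hardt, Ma, and Recht 2018).

To *probe* at $w=(f,z)\in K$, the principal draws $U$ uniformly from $[0,1]$ and sets $s=(\epsilon/6)\exp(LU)-\epsilon/2$. She then takes one of three actions, uniformly at random.

- Post $\pi(f,z-s)$, and set $Y=3L$ if a bad agent is accepted.
- Post $\pi(f,z+s)$, and set $Y=-3L$ if a good agent is accepted.
- Accept everyone, and set $Y=3L$ if the agent is good.

In all other cases, $Y=0$.

**Lemma 2.** *For every agent, a probe at $w$ satisfies $\mathbb E[Y]=F(w)$.*

### 3.2 One of $2d$ Constraints Always Makes Progress

Different agents may pull in opposite directions, so their average gradient can be too small to estimate even when mistakes are frequent. We therefore average gradients with $2d$ different weights.

Let $\mathbb B$ be the Euclidean unit ball in $\mathbb R^d$. Let $e_1,\dots,e_d$ be the standard basis, and put $e_{-j}=-e_j$. For $j\in\{\pm1,\dots,\pm d\}$, $\xi\in\mathbb B$, and $x\in\mathbb R^d$, define

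$$p(\xi)=1-\|\xi\|^2,\qquad p_j(\xi)=p(\xi)\,(2+\langle e_j,\xi\rangle),$$

$$\kappa_j(\xi,x)=-d\,p_j(\xi)-\langle\nabla p_j(\xi),\xi-x\rangle.$$

Note that $\kappa_j$ is affine in $x$, and that $p_j\ge p\ge0$ on $\mathbb B$.

**Lemma 3.** *For $\xi$ uniform on $\mathbb B$ and every Lipschitz function $\Phi:\mathbb B\to\mathbb R$,*

$$\mathbb E[\Phi(\xi)\,\kappa_j(\xi,x)]=\mathbb E\big[p_j(\xi)\langle\nabla\Phi(\xi),\xi-x\rangle\big].\tag{1}$$

*Moreover, for every $\xi\in\mathbb B$,*

$$\sum_j\kappa_j(\xi,2d\,e_j)=0.\tag{2}$$

By (1) and Lemma 1, each $j$ gives a linear constraint on $x$ that can be estimated by probing and that accurate offers satisfy. By (2), some $j$ gives a constraint that fails at the point $2d\,e_j$. If the search space has radius $R=4d^2$, this point is close enough to the center for a shallow cut (Grötschel, Lovász, and Schrijver 1988).

**Lemma 4.** *Let $\mathcal E=\{\mu+Ax:\|x\|\le R\}$ with $A$ invertible, and let $a$ be a unit vector. In time $\mathrm{poly}(d)$ one can compute an ellipsoid that contains*

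$$\{\mu+Ax:\|x\|\le R,\ \langle a,x\rangle\le2d\}$$

*and has volume at most $\exp(-1/(16d))\operatorname{vol}(\mathcal E)$.*

We call replacing $\mathcal E$ by this ellipsoid *cutting along $a$*.

### 3.3 The Algorithm

The algorithm has a probing rate $\eta\in[1/T,1]$. Set

$$M=d^{5/2}L^2\sqrt{T/\eta},\qquad J=\lceil16d^2L\rceil.$$

It maintains an ellipsoid $\mathcal E=\mu+RA\mathbb B$, initially the ball circumscribed about $K$. After every $J$ cuts it resets $\mathcal E$ to this ball, and we call the period between resets an *epoch*. It repeats the following until the agents run out.

1. If $\mu+A\mathbb B\not\subseteq K$, take a facet inequality of $K$ that this set violates. In the coordinates $w=\mu+Ax$, write it as $\langle a,x\rangle\le\theta$ with $\|a\|=1$. Cut along $a$.

2. Otherwise, run a *phase*. Initialize a counter $H$ and affine functions $Q_j$ to zero. For each arriving agent:
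   - With probability $1-\eta$, post $\pi(\mu)$.
   - With probability $\eta$, draw $\xi$ uniformly from $\mathbb B$ and probe at $\mu+A\xi$. Add $Yp(\xi)/\eta$ to $H$, and add $Y\kappa_j(\xi,\cdot)/\eta$ to each $Q_j$.

   End the phase as soon as $H\ge M$. Choose $j$ with $Q_j(2d\,e_j)\le0$, which exists by (2). Cut along $a=-\nabla Q_j/\|\nabla Q_j\|$, or along any unit vector if $\nabla Q_j=0$.

Theorem 1 uses $\eta=\min\{1,d^{11/3}L^2T^{-1/3}\}$. With $\eta=1$, the same analysis produces a single offer for future use.

**Corollary 1.** *Suppose agents are drawn independently from a fixed population, all of whose members are $\epsilon$-fit by one $w\in K$. For $\delta\in(0,1)$, after $O(d^{11}L^6/\delta^2)$ agents the principal can output an offer whose expected error probability is at most $\delta$. If there are finitely many types, each of probability at least $q$, this offer is perfectly accurate with probability at least $1-\delta/q$.*

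## 4 The Flexible-Cost Case

In this section the principal sets the cost of a test by charging a fee. Values lie in a known interval $[1,V]$, and the algorithm is given a parameter $\gamma\in(0,1]$.

**Definition 2** (Margin). An offer $(\mathcal P,c)$ classifies an agent *with margin $\gamma$* if $y\,(v-c\,\tau(\mathcal P,D))\ge\gamma$. Let $\mathrm{OPT}_{n,\gamma}$ be the minimum, over all $n$-test offers, of the number of arriving agents not classified with margin $\gamma$.

Fix $n\ge2$. Let $f$ assign a number in $[0,1]$ to each multiset of $n-1$ scores, and let $\bar f(D)$ be its expectation on independent draws from $D$. The policy $\mathcal P_f$ accepts any $n$ outcomes, and accepts $n-1$ outcomes $(o_i,u_i)$ if

$$\big(\max_i u_i\big)^{n-1}<f(\{o_1,\dots,o_{n-1}\}).$$

Let $\pi(f,z)=(\mathcal P_f,1/(nz))$ for $z\in(0,1]$, and let $\pi(f,0)$ reject everyone.

**Lemma 5.** *This family is linear, with $d=1+\binom{k+n-2}{n-1}$ and $\rho(f)=(n-\bar f(D))/(nv)$. Moreover:*

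*(i) Some $w\in K$ $\frac1{nV}$-fits all good agents, and some $w\in K$ $\frac1{nV}$-fits all bad agents.*

*(ii) If all agents have value $v$, then for any $f$ and any $\theta\in[0,1]$ there is $w\in K$ such that $\ell(w)=(\bar f(D)-\theta)/(nv)$ for every agent.*

### 4.1 Two Tests Suffice for Learning

Our main result allows every agent to have a different distribution and a different value.

**Theorem 2.** *Let $L=\ln(24V^2/\gamma)$. There is a polynomial-time algorithm that posts only two-test offers and whose expected number of mistakes is*

$$O\big(k^4L^2\,T^{2/3}+k^5L^3\,\mathbb E[\mathrm{OPT}_{2,\gamma}]\big).$$

For example, let all values be 1, and suppose an unknown $s\in[0,1]^k$ and $\theta\in[0,1]$ satisfy $y(\langle s,D\rangle-\theta)\ge2\gamma$ for every agent. The offer $(\mathcal P_s,1/(2-\theta))$ shows that $\mathrm{OPT}_{2,\gamma}=0$. For constant $k$, the theorem gives $O(T^{5/6})$ mistakes even when $\gamma=2^{-T^{1/12}}$. If all distributions are within $O(\gamma)$ of one another, the at most $2T$ scores drawn in the whole process carry almost no information about who is good.

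### 4.2 Learning Longer Policies

Some populations cannot be separated with two tests. When agents share a value, the algorithm competes with all policies of any given length.

**Theorem 3.** *Suppose all agents have the same unknown value. Let $n\ge2$, $d=1+\binom{k+n-2}{n-1}$, and $L=\ln(12n^2V^2/\gamma)$. There is an algorithm that posts only $n$-test offers and whose expected number of mistakes is*

$$O\big(d^4L^2\,T^{2/3}+d^5L^3\,\mathbb E[\mathrm{OPT}_{n,\gamma}]\big).$$

With few types, it is enough that good and bad distributions differ, and the dependence on $k$ becomes polylogarithmic.

**Theorem 4.** *Suppose all agents have the same unknown value, and their pairs $(D,y)$ belong to a fixed unknown set of size at most $m$, where $m\ge2$ is known. Suppose every good distribution is at total variation distance at least $\gamma$ from every bad one. There is an algorithm that posts only $m$-test offers and makes*

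$$O\big(m^6\log^2(kmVT/\gamma)\,T^{2/3}\big)$$

*mistakes in expectation.*

### 4.3 Limits of Learning

The rate in Theorem 2 is tight up to logarithmic factors, already for binary scores and independent arrivals.

**Proposition 1.** *Let $k=2$, $V=7$, and $\gamma=1/(8\lceil T^{1/3}\rceil^2)$, with $T$ sufficiently large. For every algorithm that posts only two-test offers, there is an iid population with $\mathrm{OPT}_{2,\gamma}=0$ on which it makes $\Omega(T^{2/3})$ expected mistakes.*

One might hope for a bound of the form $\mathrm{OPT}_{2,\gamma}+\mathrm{poly}(k,L)\,T^{1-\Omega(1)}$. An adaptation of the parity argument of Kearns (1998) rules this out, regardless of running time.

**Proposition 2.** *For infinitely many $T$, there are $k$ and $\gamma$, with $k$ and $\log(1/\gamma)$ both $O(\log T)$, such that the following holds with $V=1$. Every algorithm that posts only two-test offers makes at least*

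$$\mathbb E[\mathrm{OPT}_{2,\gamma}]+\Omega\big(T/\sqrt{\log T}\big)$$

*expected mistakes on some iid population.*

## 5 The Fixed-Cost Case

Now suppose the principal cannot charge fees. Each agent has value 1 and a private cost per test $c\in[1/n,4/5]$, where $n\ge2$ is known. The principal can instead vary the level of her offer through the number of tests she requires.

**Lemma 6.** *For every real $\theta\ge1$ and every $f\in[0,1]^k$, there is a policy that accepts any $\lfloor\theta\rfloor+2$ outcomes and satisfies $\tau(\mathcal P,D)=\theta+\langle f,D\rangle/4$ for all $D$.*

**Theorem 5.** *Let $\gamma\in(0,1]$ and $L=\ln(12n/\gamma)$. Let $\mathrm{OPT}$ be the minimum, over $f\in[0,1]^k$ and $\theta\in[1,n+1]$, of the number of arriving agents who violate*

$$y\Big(\frac1c-\theta-\frac{\langle f,D\rangle}{4}\Big)\ge\gamma.$$

*There is an algorithm that charges no fees and makes $O(k^4L^2T^{2/3}+k^5L^3\,\mathbb E[\mathrm{OPT}])$ expected mistakes. An agent with cost $c$ takes fewer than $1/c+2$ tests.*

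In particular, suppose agents share an unknown cost $c$, and $y(\langle s,D\rangle-\theta_0)\ge4\gamma$ for all of them, for some $s\in[0,1]^k$ and $\theta_0\in[0,1]$. Taking $f=1-s$ and $\theta=1/c-(1-\theta_0)/4$ gives $\mathrm{OPT}=0$. The number of tests is then at most one more than the bound $\lfloor1/c\rfloor+1$ that Zhang, Cheng, and Conitzer (2021) obtain for two known types.

## 6 Conclusion and Future Research

The savings from self-selection do not depend on the principal knowing the population in advance. If a two-test offer separates the agents with a positive margin, she can approach its accuracy at a cost polynomial in the number of scores and polylogarithmic in the inverse margin.

Our polynomial factors are large, and we do not know the optimal ones. It also remains open whether one can efficiently compete with all $n$-test offers, for fixed $n>2$, when values differ across agents. Finally, our agents know their distributions, respond exactly, and cannot wait for a better offer. Relaxing these assumptions is a natural next step.

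## Ethics Statement

The algorithm experiments on applicants. Its probes deliberately post offers that may deter qualified people or admit unqualified ones. Moreover, self-selection responds to willingness to pay as well as to skill. Both effects would need to be assessed before any use in education or hiring.

## A Omitted Proofs

**Proof of Lemma 1.** The function $F$ is a Lipschitz function of the affine function $h$. On $K$ we have $|\ell|\le1$, so $h\le3/2$ and $0\le F\le L$. If $y\,\ell(w)\le0$, then $h(w)\ge\epsilon/2$, so $F(w)\ge\ln3>1$.

The assumption on $w'$ says that $h(w')\le0$. Where $h(w)>\epsilon/6$,

$$\langle\nabla F(w),w-w'\rangle=\frac{h(w)-h(w')}{h(w)}\ge1\ge\frac{F(w)}L.$$

Where $h(w)<\epsilon/6$, both sides are zero. The remaining points lie on a hyperplane. ∎

**Proof of Lemma 2.** Let $b=s+\epsilon/2=(\epsilon/6)\exp(LU)$. Since $F(w)\le L$,

$$\Pr[b<h(w)]=\Pr[b\le h(w)]=F(w)/L.$$

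A bad agent is accepted under $\pi(f,z-s)$ exactly when $\ell(w)>s$, that is, when $h(w)>b$. Hence $\mathbb E[Y]=\frac13\cdot3L\cdot F(w)/L=F(w)$.

A good agent is rejected under $\pi(f,z+s)$ exactly when $\ell(w)+s\le0$, that is, when $h(w)\ge b$. Hence $\mathbb E[Y]=-L(1-F(w)/L)+L=F(w)$. ∎

**Proof of Lemma 3.** We have $\kappa_j(\xi,x)=-\operatorname{div}_\xi\big(p_j(\xi)(\xi-x)\big)$. Since $p_j$ vanishes on the boundary of $\mathbb B$, integration by parts gives (1).

For (2), use $\sum_je_j=0$ and $\sum_j\langle e_j,\xi\rangle e_j=2\xi$ to obtain

$$\sum_jp_j(\xi)(\xi-2d\,e_j)=p(\xi)\,(4d\,\xi-2d\cdot2\xi)=0.$$

Taking the divergence gives (2). ∎

**Proof of Lemma 4.** After an affine change of coordinates, the set to be enclosed is $\{x\in\mathbb B:x_1\le\beta\}$, where $\beta=1/(2d)$. Its points satisfy

$$\|x\|^2+\beta(x_1+1)(x_1-\beta)\le1.$$

Completing the square shows that they lie in the ellipsoid

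$$(1+\beta)\Big(x_1+\frac{\beta(1-\beta)}{2(1+\beta)}\Big)^2+\sum_{i>1}x_i^2\le1+\frac54\beta^2.$$

Since $d\ge2$, the logarithm of its volume relative to $\mathbb B$ is at most

$$\frac d2\cdot\frac54\beta^2-\frac12\Big(\beta-\frac{\beta^2}2\Big)=\frac5{32d}-\frac1{4d}+\frac1{16d^2}\le-\frac1{16d}.\qquad∎$$

**Proof of Theorem 1.** We bound the mistakes in terms of the number of completed epochs. We then show that an epoch can be completed only because of a large estimation error or many outliers.

Let $\mu_t,A_t$ describe the ellipsoid in round $t$. Let $F_t$ be the loss of agent $t$, and put $\Phi_t(\xi)=F_t(\mu_t+A_t\xi)$. For convenience, draw $\xi_t$ in every round. Set $X_t=Y/\eta$ if round $t$ is a probe, and $X_t=0$ otherwise.

Write $\mathbb E_t$ for expectation conditional on the past and on agent $t$, and $\mathbb E_\xi$ for the average over $\xi\in\mathbb B$. During a phase, $\mu_t+A_t\mathbb B\subseteq K$. So Lemma 2 gives, for every bounded measurable $g$,

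$$\mathbb E_t[X_t\,g(\xi_t)]=\mathbb E_\xi[\Phi_t(\xi)g(\xi)],\qquad\mathbb E_t[X_t^2]\le9L^2/\eta.\tag{3}$$

*Step 1: mistakes advance the counter.* Let $C$ be the number of rounds in which $\pi(\mu_t)$ would misclassify agent $t$. In such a round $y_t\ell_t(\mu_t)\le0$. Since $\ell_t$ is affine, for each $\xi$ at least one of the points $\mu_t\pm A_t\xi$ also satisfies $y_t\ell_t\le0$. By Lemma 1 and symmetry,

$$\mathbb E_\xi[\Phi_t\,p]\ge\tfrac12\mathbb E_\xi[p]=\frac1{d+2}.$$

In every other round the left side is nonnegative. Thus (3) gives

$$\mathbb E[C]\le(d+2)\,\mathbb E\sum_tX_t\,p(\xi_t).$$

The terms of one phase sum to its final counter. This is at most $M+3L/\eta\le2M$, where we used $\eta\ge1/T$. If $Z$ epochs are completed, there are at most $J(1+Z)$ phases. Therefore

$$\mathbb E[C]\le2(d+2)MJ\,(1+\mathbb E[Z]).\tag{4}$$

*Step 2: few phases have a large estimation error.* Define

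$$g_j(\xi,x)=\kappa_j(\xi,x)-\frac{p(\xi)}L,\qquad\Gamma_j(\xi)=\big(g_j(\xi,0),\,R\nabla p_j(\xi)\big)\in\mathbb R^{d+1}.$$

Then $g_j(\xi,x)=\langle\Gamma_j(\xi),(1,x/R)\rangle$. On $\mathbb B$ we have $p_j\le3$ and, with $r=\|\xi\|$,

$$\|\nabla p_j(\xi)\|\le2r(2+r)+1-r^2\le6.$$

So for $\|x\|\le R$, both $|g_j(\xi,x)|$ and $\|\Gamma_j(\xi)\|$ are at most $3d+7+6R\le28d^2$.

Let $\Delta_{t,j}=X_t\Gamma_j(\xi_t)-\mathbb E_t[X_t\Gamma_j(\xi_t)]$. For a phase $S$, viewed as a set of rounds, let

$$N_S=\Big(\sum_j\Big\|\sum_{t\in S}\Delta_{t,j}\Big\|^2\Big)^{1/2}.$$

For $t'<t$, both $\Delta_{t',j}$ and the event that $t'$ and $t$ share a phase are determined before round $t$. The cross terms therefore have expectation zero. By (3),

$$\mathbb E\sum_SN_S^2=\sum_{t,j}\mathbb E\|\Delta_{t,j}\|^2\le T\cdot2d\cdot(28d^2)^2\cdot\frac{9L^2}{\eta}=O(M^2/L^2).$$

Call $S$ *noisy* if $N_S\ge M/(3L)$. The expected number of noisy phases is $O(1)$. In any other phase, simultaneously for all $j$ and all $\|x\|\le R$,

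$$\Big|\sum_{t\in S}\Big(X_tg_j(\xi_t,x)-\mathbb E_\xi[\Phi_t(\xi)g_j(\xi,x)]\Big)\Big|\le\sqrt2\,N_S<\frac M{2L}.\tag{5}$$

*Step 3: the other cuts preserve a set of accurate offers.* Fix an entire run, and choose $w^*$ attaining $\mathrm{OPT}$. This choice may depend on the run, because (5) is uniform in $x$. Call an agent an *outlier* if $w^*$ does not $\epsilon$-fit him. Let

$$W=\{w\in K:\|w-w^*\|_\infty\le\epsilon/4\},$$

which has volume at least $(\epsilon/4)^d$. An affine map from a unit cube to $[0,1]$ has a gradient of $1$-norm at most 1, so $\|\nabla\ell_t\|_1\le2$. Hence $y_t\ell_t\ge\epsilon/2$ throughout $W$ for every agent who is not an outlier.

Call a phase *contaminated* if it has at least $M/(56d^2L^2)$ outliers. At most $56d^2L^2\,\mathrm{OPT}/M$ phases are contaminated.

Consider a completed phase $S$ that is neither noisy nor contaminated, and a point $w=\mu+Ax\in W\cap\mathcal E$. If agent $t\in S$ is not an outlier, Lemma 1 gives, for almost every $\xi$,

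$$\langle\nabla\Phi_t(\xi),\xi-x\rangle=\langle\nabla F_t(\mu+A\xi),\,\mu+A\xi-w\rangle\ge\Phi_t(\xi)/L\ge0.$$

By (1) and $p_j\ge p$, it follows that $\mathbb E_\xi[\Phi_t(\xi)g_j(\xi,x)]\ge0$. For an outlier, this expectation is at least $-28d^2L$. Since $H\ge M$ at the end of the phase, (5) yields, for every $j$,

$$Q_j(x)=\frac HL+\sum_{t\in S}X_tg_j(\xi_t,x)>\frac ML-\frac M{2L}-\frac M{2L}=0.$$

The chosen index has $Q_j(2d\,e_j)\le0$. So $\nabla Q_j\ne0$, and $\langle a,x\rangle<\langle a,2d\,e_j\rangle\le2d$. The cut therefore keeps $w$.

A cut along a facet also keeps $W\cap\mathcal E$. Indeed, its inequality $\langle a,x\rangle\le\theta$ holds on $K$ and fails somewhere on $\mathbb B$, so $\theta<1\le2d$.

*Step 4: counting epochs.* The initial ball contains $W$. It has radius $\sqrt d/2$, so its volume is less than $3^d$ by Stirling's bound. By Lemma 4, after $J$ cuts the volume is less than $3^d\exp(-dL)=(\epsilon/4)^d$. Each completed epoch thus loses a point of $W$, and so contains a noisy or contaminated phase. Hence

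$$\mathbb E[Z]\le O(1)+56d^2L^2\,\mathbb E[\mathrm{OPT}]/M.$$

Substituting in (4) gives

$$\mathbb E[C]=O\big(d^{11/2}L^3\sqrt{T/\eta}+d^5L^3\,\mathbb E[\mathrm{OPT}]\big).\tag{6}$$

The expected number of mistakes is at most $\eta T+\mathbb E[C]$. If $d^{11/3}L^2T^{-1/3}\le1$, choosing this value for $\eta$ gives $O(d^{11/3}L^2T^{2/3}+d^5L^3\,\mathbb E[\mathrm{OPT}])$. Otherwise $d^4L^2T^{2/3}>T$, and the claim is trivial.

Finally, after a reset, $\mu+A\mathbb B$ is a ball of radius $\sqrt d/(8d^2)$ about the center of $K$, so a phase begins at once. There are therefore at most $J$ cuts between consecutive agents, which gives the running time. ∎

**Proof of Corollary 1.** Run the algorithm with $\eta=1$, and output $\pi(\mu_t)$ for a uniformly random round $t$. Agent $t$ is independent of $\mu_t$, so the expected error probability is $\mathbb E[C]/T$. By (6), this is $O(d^{11/2}L^3/\sqrt T)$. In the finite case, an offer that is not perfectly accurate has error probability at least $q$, and Markov's inequality applies. ∎

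**Proof of Lemma 5.** The variable $(\max_iu_i)^{n-1}$ is uniform on $[0,1]$ and independent of the scores. So $n-1$ tests suffice with probability $\bar f(D)$, and $\tau(\mathcal P_f,D)=n-\bar f(D)$. By Fact 1, the agent is accepted exactly when $z>(n-\bar f(D))/(nv)$. This threshold is affine in $f$ and lies in $[1/(nV),1]$.

For (i), take $f\equiv1$ and $z=1$ for good agents, which gives $\ell\ge1/n$. Take $z=0$ for bad agents. For (ii), take $z=(n-\theta)/(nv)\in[0,1]$. ∎

**Proof of Theorem 2.** Apply Theorem 1 to the family of Lemma 5, with $n=2$, $d=k+1$, and $\epsilon=\gamma/(2V^2)$. It suffices to show that for each two-test offer, some $w\in K$ $\epsilon$-fits every agent whom the offer classifies with margin $\gamma$.

If the offer is trivial, or its fee is outside $[1/2,V]$, then it accepts everyone or no one. Lemma 5(i) covers these cases.

Otherwise, let $f(o)$ be the probability over $u$ that the single outcome $(o,u)$ is accepted. Then $\tau=2-\bar f(D)$. With $z=1/(2c)\in(0,1]$, every agent classified with margin $\gamma$ satisfies

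$$y\,\ell(f,z)=\frac{y(v-c\tau)}{2cv}\ge\frac{\gamma}{2V^2}.\qquad∎$$

**Proof of Theorem 3.** We argue in the same way, with $\epsilon=\gamma/(nV)^2$. Fix an $n$-test offer $(\mathcal P,c)$. Lemma 5(i) covers offers that accept everyone or no one. We may thus assume that the offer is nontrivial and that $1<v/c\le n$. In particular, $c<V$.

The number of tests until acceptance is determined by the first $n-1$ outcomes. Let $\sigma(S)\in[1,n]$ be its expectation when their scores are a uniformly random ordering of the multiset $S$ and their noises are independent and uniform. The function $\sigma$ does not depend on $D$, and its expectation under $D$ is $\tau(\mathcal P,D)$.

Apply Lemma 5(ii) with $f=1-\sigma/n$ and $\theta=1-v/(nc)$. Every agent classified with margin $\gamma$ satisfies

$$y\,\ell(w)=\frac{y(v-c\,\tau(\mathcal P,D))}{n^2cv}\ge\epsilon.\qquad∎$$

**Proof of Theorem 4.** The principal first draws $r$ uniformly from $[0,1]^k$. She splits each noise value into two independent uniform values $u',u''$, using alternate binary digits. Call an outcome a *hit* if $u'<r(o)$. This defines a test with two scores, noise $u''$, and hit probability $q(D)=\langle r,D\rangle$. We use the family of Lemma 5 for this test, with $n=m$ and hence $d=m+1$.

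Let $\Delta=\gamma/(km^2T)$. A good distribution $G$ and a bad distribution $B$ differ by at least $2\gamma/k$ in some coordinate. Conditioning on the other coordinates of $r$ gives

$$\Pr\big[|q(G)-q(B)|\le2\Delta\big]\le2k\Delta/\gamma.$$

There are at most $m^2/4$ such pairs. So with probability at least $1-1/T$, all of them differ by more than $2\Delta$. The complementary event contributes at most one expected mistake.

Fix $r$ for which the pairs are separated, and sort the types by $q$. Let $\theta_1,\dots,\theta_j$, with $j\le m-1$, be the midpoints between consecutive types with different labels. Every type is at distance at least $\Delta$ from every midpoint. For a suitable sign, the polynomial $P(q)=\pm\prod_{i\le j}(q-\theta_i)$ thus satisfies $yP(q(D))\ge\Delta^{m-1}$ for all types.

Let $I_1,\dots,I_{m-1}$ be the hit indicators of $m-1$ tests. Define $f$ by averaging $\frac12\big(1\pm\prod_{i\le j}(I_i-\theta_i)\big)$ over all orderings of these tests. Then $f$ takes values in $[0,1]$, and $\bar f(D)-\frac12=\frac12P(q(D))$.

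By Lemma 5(ii), some $w$ $\epsilon$-fits all types, where $\epsilon=\Delta^{m-1}/(2mV)$. Theorem 1 applies with $\mathrm{OPT}=0$ and $L=O(m\log(kmVT/\gamma))$. ∎

**Proof of Proposition 1.** Let $N=\lceil T^{1/3}\rceil\ge32$, so that $\gamma=1/(8N^2)$, and let $\delta=1/(30N)$. Describe a distribution by $x=D(2)$.

An offer induces an expected total cost $\lambda(x)=c\tau$. For a nontrivial two-test offer, $\lambda$ is affine with values in $[c,2c]$, and every such function is attainable. The trivial offers have $\lambda\equiv0$ or $\lambda\equiv\infty$. In all cases, $\lambda(x)\le2\lambda(x')$ for $x,x'\in[0,1]$.

For $i\in[N]$, put $x_i=i/N$ and $v_i=3-x_i^2/2$. Population $j\in[N]$ is as follows.

| Type | Label | $x$ | Value | Probability |
|---|---|---|---|---|
| $B_0$ | bad | $1/2$ | $1$ | $1/4$ |
| $B_i$, for each $i\in[N]$ | bad | $x_i$ | $v_i$ | $1/(4N)$ |
| $G_0$ | good | $1/2$ | $7$ | $1/2-\delta$ |
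| $G_j$ | good | $x_j$ | $v_j+2\gamma$ | $\delta$ |

The function $3-x^2/2+(x-x_j)^2/2+\gamma$ is affine, has values in $[2,4]$, and classifies this population with margin $\gamma$. So $\mathrm{OPT}_{2,\gamma}=0$. For reference, population 0 replaces $G_j$ by a good type $G_*$ with $x=1/2$ and value 1.

*Cost of an offer.* Let $I\subseteq[N]$ be the set of $i$ for which $G_i$ would be accepted. We claim that at least $|I|-2$ of the types $B_1,\dots,B_N$ are accepted. This is clear for trivial offers. Otherwise, the function $\psi(x)=3-x^2/2-\lambda(x)$ has second derivative $-1$, and $\psi(x_i)>-2\gamma$ for $i\in I$. So if $i'<i<i''$ all lie in $I$, then

$$\psi(x_i)>-2\gamma+\tfrac12(x_i-x_{i'})(x_{i''}-x_i)\ge2\gamma>0,$$

and $B_i$ is accepted.

*Information from an offer.* Let $P_j$ be the law of one round's observation under population $j$. If $j\notin I$, then $\lambda(x_j)>2$ and so $\lambda(1/2)>1$. Both $G_j$ and $G_*$ are rejected, and $P_j=P_0$.

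If $j\in I$, then $\lambda(1/2)<7$, so $G_0$ is accepted. Let $\nu_0,\nu_j,\nu_*$ be the observation laws of $G_0,G_j,G_*$. At most two tests are taken, so $\nu_j\le4\nu_0\le16P_j$. If $G_*$ is accepted, then $\nu_*=\nu_0$. If he is rejected, so is $B_0$. In both cases $\nu_*\le4P_j$. Bounding relative entropy by the $\chi^2$ divergence,

$$\mathrm{KL}(P_0\|P_j)\le\delta^2\int\Big(\frac{d\nu_*}{dP_j}-\frac{d\nu_j}{dP_j}\Big)^2dP_j\le20\delta^2.$$

*Combining the two.* Let $I_t$ be the set $I$ in round $t$, and let $n_j=|\{t:j\in I_t\}|$. Modify the algorithm as follows: if its next offer would bring $\sum_t|I_t|$ above $4T$, it instead rejects everyone from then on.

For the modified algorithm under population 0, some $j$ has $\mathbb E_0[n_j]\le4T/N$. Hence $\Pr_0[n_j>T/2]\le8/N\le1/4$. By the chain rule, the relative entropy of the run under population 0 with respect to the run under population $j$ is at most $80\delta^2T/N<0.09$. Pinsker's inequality then gives $\Pr_j[n_j>T/2]<1/2$.

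The two algorithms agree on every run in which the original one has $\sum_t|I_t|\le4T$. So under population $j$, with probability at least $1/2$, the original algorithm has $\sum_t|I_t|>4T$ or $n_j\le T/2$. Its expected number of mistakes is therefore at least

$$\mathbb E_j\Big[\sum_t\frac{(|I_t|-2)_+}{4N}+\delta(T-n_j)\Big]\ge\frac12\min\Big\{\frac T{2N},\frac{\delta T}2\Big\}=\frac T{120N}.\qquad∎$$

**Proof of Proposition 2.** Let $m$ be a large multiple of 4. Set $T=2^{m/4}$, $k=2m$, and $\gamma=2^{-m}/(3m)$. Scores are pairs $(i,b)\in[m]\times\{\pm1\}$. Each agent has value 1, a uniformly random $x\in\{\pm1\}^m$, and the distribution

$$D_x(i,b)=\frac{1+2^{-m}b\,x_i}{2m}.$$

For $S\subseteq[m]$ of odd size, population $S$ has labels $y=\prod_{i\in S}x_i$. In a reference population 0, labels are independent fair coins.

*The benchmark.* For a sign $\zeta$, let $f(i,b)=(1+\zeta b)/2$ if $i\in S$, and $f(i,b)=1/2$ otherwise. Under the offer $(\mathcal P_f,2/3)$,

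$$v-c\tau=\zeta\gamma\sum_{i\in S}x_i.$$

The offer thus implements majority on $S$, or its negation, with margin $\gamma$.

To compute the correlation of majority with parity, pair the inputs that differ in one fixed coordinate of $S$. Only pairs whose other coordinates in $S$ sum to zero contribute, and they all contribute with the same sign. The correlation therefore has absolute value

$$\binom{|S|-1}{(|S|-1)/2}2^{-(|S|-1)}\ge\frac1{2\sqrt m}.$$

The better choice of $\zeta$ gives $\mathbb E[\mathrm{OPT}_{2,\gamma}]\le T/2-T/(4\sqrt m)$.

*The algorithm.* Let $q_t(x)\in\{0,1\}$ indicate acceptance under the offer of round $t$, and let $\hat q_t(S)=\mathbb E_x[q_t(x)\prod_{i\in S}x_i]$. Under population $S$, this offer errs with probability $1/2-\hat q_t(S)$.

By Parseval's identity and Cauchy–Schwarz, the average of $|\hat q_t(S)|$ over odd sets is at most $2^{-(m-1)/2}$. So some odd $S$ satisfies

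$$\mathbb E_0\sum_t|\hat q_t(S)|=O(T2^{-m/2}).$$

Fix an offer. The probability that a good agent is accepted differs by $|\hat q_t(S)|/2$ between populations 0 and $S$, and the same holds for a bad agent. Each score is within $2^{-m}$ of uniform in total variation, and at most two are drawn. The two observation laws are therefore within $|\hat q_t(S)|+O(2^{-m})$ in total variation.

Coupling the runs round by round shows that their total variation distance is $O(T2^{-m/2})=O(1/T)$. Since $\sum_t|\hat q_t(S)|\le T$, it follows that $\mathbb E_S\sum_t|\hat q_t(S)|=O(1)$. The algorithm thus makes $T/2-O(1)$ expected mistakes on population $S$. ∎

**Proof of Lemma 6.** Let $N=\lfloor\theta\rfloor$ and $g(o)=\theta+f(o)/4$. Define

$$\alpha(o)=\min\{1,g(o)-N\},\qquad\beta(o)=\max\{0,g(o)-N-1\}.$$

Then $g=N+\alpha+\beta$ and $\beta<1/4$. For a multiset of outcomes, let $\bar\alpha$ and $\bar\beta$ be the averages of $\alpha$ and $\beta$ over its scores, and let $u_{\max}$ be its largest noise value. The policy consists of three kinds of multisets:

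- those of size $N$ with $u_{\max}^N\ge\bar\alpha$;
- those of size $N+1$ with $u_{\max}^{N+1}\ge\bar\beta$;
- all those of size $N+2$.

A multiset of size $N+1$ that contains one of the first kind is itself of the second kind. This is immediate if $\beta\equiv0$. Otherwise $\theta>N+3/4$, so $\alpha>3/4$ everywhere, and

$$u_{\max}^{N+1}\ge u_{\max}^{2N}>9/16>\bar\beta.$$

The number of tests until acceptance is therefore at least $N$ and at most $N+2$. It exceeds $N$ with probability $\langle\alpha,D\rangle$, and exceeds $N+1$ with probability $\langle\beta,D\rangle$. Its expectation is $\langle g,D\rangle$. ∎

**Proof of Theorem 5.** For $(f,z)\in[0,1]^{k+1}$, let $\pi(f,z)$ be the policy of Lemma 6 with $\theta=1+n(1-z)$. By Fact 1, an agent is accepted exactly when $z>\rho(f)$, where

$$\rho(f)=1-\frac1n\Big(\frac1c-1-\frac{\langle f,D\rangle}4\Big).$$

Since $5/4\le1/c\le n$, this affine function takes values in $[0,1]$. The family is thus linear, with $\ell(f,z)=(1/c-\theta-\langle f,D\rangle/4)/n$. Theorem 1 with $\epsilon=\gamma/n$ gives the mistake bound.

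An agent who takes any test has $\theta\le\tau<1/c$. He therefore takes at most $\lfloor\theta\rfloor+2<1/c+2$ tests. ∎
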